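# Gaussian covariance selection with a fixed gap: the minimax sample size to within one observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider independent observations from a $p$-variate normal distribution with unknown means and variances. Suppose that every correlation is either zero or at least $k$ in absolute value, where $k\in(0,1)$ is fixed and known. No sparsity is assumed. We determine the minimax probability of recovering the zero pattern, up to $o(1)$ as $p\to\infty$. This gives the least sample size for any fixed error probability to within one observation. Matchings are asymptotically least favourable, and a randomized polynomial-time procedure is asymptotically minimax. For every $k$, thresholding the sample correlation matrix at a common level requires more observations by a constant factor.

*Keywords:* Covariance selection, Exact recovery, Large correlation matrix, Minimax risk, Thresholding

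## 1. Introduction

The zeros of a Gaussian covariance matrix record which pairs of variables are independent. Locating them is a basic task when the number of variables $p$ is much larger than the sample size $n$.

Let $X_1,\ldots,X_n$ be independent copies of a $p$-dimensional vector with mean $\mu$, covariance matrix $\Sigma$ and correlation matrix $\Gamma=(\rho_{ij})$. Write $R=(r_{ij})$ for the sample correlation matrix. Following Jiang (2013), by covariance selection we mean exact recovery of the graph
$$G=\{(i,j):\rho_{ij}\ne0,\ 1\le i<j\le p\}.$$
The usual estimator is the universal-threshold rule $\hat G(t)=\{(i,j):|r_{ij}|\ge t,\ i<j\}$.

Thresholding estimators of large covariance matrices were studied by Bickel and Levina (2008), El Karoui (2008) and Rothman et al. (2009). Cai and Liu (2011) showed that adaptive thresholding recovers the support when the standardized nonzero entries exceed $c(\log p/n)^{1/2}$ for some $c>4$. Zhang and Gao (2026) treat time series. Jiang (2013) assumed no sparsity, only a gap $k$ between zero and the nonzero correlations. He proved that when $\log p/n\to0$, the smallest gap at which $\hat G(t)$ succeeds has order $(\log p/n)^{1/2}$. These results do not give the optimal constant, and they leave open whether another procedure can do better.

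Sharper results are known for related problems. Hero and Rajaratnam (2011) and Cai and Jiang (2012) describe the largest null sample correlations when $p$ is exponential in $n$ or larger. Butucea et al. (2018) and Gao and Stoev (2020) find exact recovery boundaries for sparse mean vectors. Dai et al. (2019) find the boundary for a hidden perfect matching between Gaussian databases. In covariance selection without sparsity, however, the graph may have order $p^2$ edges and its sample correlations may be strongly dependent.

This paper asks how many observations the best procedure needs under the gap assumption alone. For normal data and fixed $k$, Section 2 gives the answer in the form
$$\lceil c_1\log p-c_2\log\log p+c_3+o(1)\rceil,$$
with all three constants explicit. For example, $c_1\approx39.2$ and $c_2\approx13.8$ when $k=1/2$. The answer is the same as if every variable were known to be correlated with at most one other. Section 2 also shows that $\hat G(t)$ does not attain even the leading constant. Section 3 gives an optimal procedure, and the proofs are in Appendix A.

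## 2. The minimax probability of covariance selection

We shall show that:

(i) the best worst-case probability of recovering $G$ is $e^{-\lambda}+o(1)$ for an explicit $\lambda=\lambda(n,p,k)$;

(ii) every universal threshold fails at some sample sizes that exceed the optimal one by a constant factor.

The gap $k\in(0,1)$ is fixed throughout, and no uniformity in $k$ is claimed.

**Condition 1.** The vectors $X_1,\ldots,X_n$ are independent $N_p(\mu,\Sigma)$ with $\Sigma$ positive definite, and $|\rho_{ij}|\ge k$ for all $(i,j)\in G$.

This condition places no bound on the degrees of $G$ or on the eigenvalues of $\Sigma$. Define
$$P^*(n,p)=\sup_{\hat G}\ \inf_{\mu,\Sigma}\ \mathrm{pr}(\hat G=G),$$
where the supremum is over all estimators, possibly randomized, and the infimum is over Condition 1.

Let $\nu=n-1$ and $\zeta=\operatorname{artanh}k$. Let $C=C(k)>0$ be the unique solution of
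$$\operatorname{arcosh}(e^{2C})+\operatorname{arcosh}(e^{C})=\zeta. \tag{1}$$
Call the two terms on the left $a$ and $b$, respectively, and put
$$\alpha=\tanh a,\quad \beta=\tanh b,\quad \theta=\frac{\beta}{\alpha+\beta},\quad A_0=\frac{e^{2C}}{\alpha},\quad A_1=\frac1{2\beta(1+\alpha\beta)^{1/2}}.$$
Finally, define
$$K=\frac{(4\theta A_0)^\theta A_1^{1-\theta}}{(1+\theta)^{1+\theta}},\qquad \lambda=\frac{K\,(pe^{-C\nu})^{1+\theta}}{(2\pi\nu)^{1/2}}. \tag{2}$$

**Theorem 1.** *For every fixed $k\in(0,1)$, as $p\to\infty$,*
$$\sup_{n\ge3}\,\bigl|P^*(n,p)-e^{-\lambda}\bigr|\to0.$$
*The same holds if the infimum defining $P^*$ is restricted to matrices for which $G$ is a matching.*

Solving $e^{-\lambda}=1-\delta$ for $\nu$ gives the sample size.

**Corollary 1.** *Fix $k,\delta\in(0,1)$. As $p\to\infty$, the least $n$ with $P^*(n,p)\ge1-\delta$ is*
$$1+\left\lceil\frac{\log p}{C}-\frac{\log\log p}{2(1+\theta)C}+\frac1{(1+\theta)C}\log\frac{K\{C/(2\pi)\}^{1/2}}{-\log(1-\delta)}+o(1)\right\rceil.$$

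Equation (1) is best read on Fisher's scale $z_{ij}=\operatorname{artanh}r_{ij}$. When $\log p\approx Cn$, an error of size $a$ has probability about $p^{-2}$, and an error of size $b$ has probability about $p^{-1}$. The gap therefore has to cover the largest of $p^2$ errors and the largest of only $p$ errors, even if there are order $p^2$ edges and order $p^2$ non-edges. From (1), $C\sim k^2/(2+\sqrt2)^2$ as $k\to0$, and $C\sim-\frac16\log(1-k)$ as $k\to1$.

Theorem 1 establishes (i). The next result establishes (ii), even for a threshold chosen with knowledge of both $G$ and the data.

**Theorem 2.** *For every $k\in(0,1)$ there is $\eta(k)>0$ with the following property. If $n\to\infty$ and $n\le\{1+\eta(k)\}\log p/C$, then there are matrices $\Sigma$ satisfying Condition 1 for which*
$$\mathrm{pr}\{\hat G(t)=G\text{ for some }t\}\to0.$$
*One can choose $\eta(k)$ so that $1+\eta(k)\to16/(2+\sqrt2)^2\approx1.37$ as $k\to0$.*

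## 3. An asymptotically minimax procedure

Surplus observations can be discarded, so it is enough to treat the critical range of sample sizes.

**Condition 2.** As $p\to\infty$, $\lambda$ stays in a compact subset of $(0,\infty)$.

The procedure has three steps. The first predicts the sign of each correlation from earlier ones. The second uses the predictions to choose thresholds and settles almost every pair. The third settles the remaining pairs from their neighbourhoods in the graph.

The predictor adapts known ideas from online learning: log-determinant updates (Davis et al., 2007; Christiano, 2014), mistake bounds for matrices with a margin (Herbster et al., 2016), and training on randomly chosen labels (Helmbold and Panizza, 1997). The third step uses the fact that known zeros help in estimating other covariances; see Chaudhuri et al. (2007).

Put $h=\log\log\nu$ and
$$a_n=a+\frac{\log p-C\nu}{(\alpha+\beta)\nu},\qquad b_n=\zeta-a_n.$$
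Fix constants $\gamma>0$ and $\kappa>3\zeta$ such that
$$\tanh(\zeta+2\gamma)\le k(1-k^2)^{-1/2},\qquad \tanh(\kappa-\zeta)>(1-k^2)^{1/2}. \tag{3}$$
For $0\le x\le1$ define
$$\psi(x,y)=K^{-1}\{x^2A_0e^{-\alpha y}+(1-x)A_1e^{\beta y}\}.$$
The weighted arithmetic–geometric mean inequality gives
$$\inf_y\psi(x,y)=K^{-1}\Bigl(\frac{x^2A_0}{\theta}\Bigr)^{\theta}\Bigl\{\frac{(1-x)A_1}{1-\theta}\Bigr\}^{1-\theta}\le1, \tag{4}$$
with equality at $x^*=2\theta/(1+\theta)$.

Let $y(x)$ minimize $\psi(x,\cdot)$ over $[-y_0,y_0]$. It is continuous in $x$ by strict convexity. Choose the constant $y_0$ so large that $\psi\{x,y(x)\}\le1$ for all $x$. This is possible because one fixed $y$ suffices near each endpoint of $[0,1]$, and the unconstrained minimizer is bounded elsewhere.

Below, $\mathcal I(\cdot)$ is the indicator function and $e_i$ is the $i$th coordinate vector.

**Step 1.** Mark each pair independently with probability $e^{-h}$. Start from $W=I_p$ and visit the pairs $i<j$ in lexicographic order. At $(i,j)$, record the prediction
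$$g_{ij}=\operatorname{sgn}(W_{ij})\,\mathcal I(|W_{ij}|\ge k/2).$$
If the pair is marked, compute the label $\hat\varepsilon_{ij}=\operatorname{sgn}(z_{ij})\mathcal I(|z_{ij}|\ge t)$, where $t=a_n-h/\nu$ if $g_{ij}=0$ and $t=b_n+h/\nu$ otherwise. If this label differs from $g_{ij}$, make the following update.

- Add $\operatorname{sgn}(g_{ij}-\hat\varepsilon_{ij})(k/32)(e_ie_j^T+e_je_i^T)$ to $W^{-1}$.
- For $l=1,\ldots,p$ in turn, if $W_{ll}>2$, add $(1/2-1/W_{ll})e_le_l^T$ to $W^{-1}$.

Stop updating if the number of updates exceeds $64p/k^2$.

**Step 2.** If $g_{ij}\ne0$, accept the pair as an edge when $|z_{ij}|\ge b_n+h^2/\nu$, and reject it otherwise. If $g_{ij}=0$, accept it when $|z_{ij}|\ge a_n+h^2/\nu$, and reject it when $|z_{ij}|<a_n-h^2/\nu$. Let $H$ be the graph of accepted pairs and $U$ the set of undecided pairs.

**Step 3.** Call a set of vertices *tight* if $|z_{ij}|\ge\kappa$ for every pair in it. In particular, singletons are tight. Let $\hat xp$ be the number of tight components of $H$, and put $\hat t=a_n+y(\hat x)/\nu$. Keeping $H$ and $U$ fixed, decide each $(i,j)\in U$ by the first rule that applies.

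(a) Suppose some $l\notin\{i,j\}$ is adjacent in $H$ to exactly one of $i,j$, and neither $(i,l)$ nor $(j,l)$ is in $U$. Take the smallest such $l$. Accept $(i,j)$ if and only if the sample partial correlation satisfies $|r_{ij\cdot l}|\ge\tanh(a+\gamma)$.

(b) Suppose $i$ and $j$ lie in different tight components $D,D'$ of $H$, and no pair in $U$ joins $D\cup D'$ to its complement. Accept $(i,j)$ if and only if $|z_{uv}|\ge\hat t$, where $u=\min D$ and $v=\min D'$.

(c) Otherwise, accept $(i,j)$.

Let $\tilde G$ consist of all accepted pairs. Using the Sherman–Morrison formula, it can be computed in $O(np^2+p^4)$ arithmetic operations for fixed $k$.

**Theorem 3.** *Fix $k\in(0,1)$. Under Condition 2, uniformly over all $\mu$ and $\Sigma$ satisfying Condition 1,*
$$\mathrm{pr}(\tilde G=G)\ge e^{-\lambda}-o(1).$$

The proof shows that, asymptotically, only rule (b) makes errors. That rule compares two isolated vertices with one isolated edge, after nearly identical variables have been merged. This is why matchings are least favourable.

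## Appendix A. Technical details

Write $\zeta_{ij}=\operatorname{artanh}\rho_{ij}$ and $\varepsilon_{ij}=\operatorname{sgn}\rho_{ij}$. A pair outside $G$ is called *null*. Constants may depend on $k$ and on the compact set in Condition 2. "With high probability" means with probability tending to one, uniformly over Condition 1. Under Condition 2, $\log p=C\nu+O(\log\nu)$.

After centring and an orthogonal transformation, the data consist of $\nu$ independent $N_p(0,\Sigma)$ vectors. Let $\xi_i\in\mathbb R^\nu$ be the data vector of variable $i$, scaled to unit length. Then $r_{ij}=\xi_i^T\xi_j$, and each $\xi_i$ is uniform on the sphere.

We use three classical facts about a sample correlation $r=\tanh z$ with population value $\rho=\tanh\omega$; see Hotelling (1953) and Anderson (2003, Chapter 4). First, $r$ is stochastically increasing in $\rho$. Second, a sample partial correlation given one variable has the same law, with $\nu-1$ in place of $\nu$ and the population partial correlation in place of $\rho$. Third, the density of $z$ is
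$$c_\nu\Bigl\{\frac{\cosh z\,\cosh(z-\omega)}{\cosh\omega}\Bigr\}^{1/2}\{\cosh(z-\omega)\}^{-\nu}\ {}_2F_1\Bigl(\tfrac12,\tfrac12;\nu+\tfrac12;\tfrac{1+\rho r}2\Bigr). \tag{A.1}$$
Here $c_\nu\sim\{\nu/(2\pi)\}^{1/2}$, and the hypergeometric factor is $1+O(1/\nu)$ uniformly in $r$ and $\rho$.

Since $\cosh z\le2\cosh\omega\cosh(z-\omega)$, it follows that for fixed $t>0$, uniformly in $\rho$,
$$\mathrm{pr}_\rho(|z-\omega|\ge t)\le e^{o(\nu)}(\cosh t)^{-\nu}. \tag{A.2}$$

**Lemma 1.** *Under Condition 2, uniformly in $|y|\le h^2$,*
$$\frac{p^2}2\mathrm{pr}_0\Bigl(|z|\ge a_n+\frac y\nu\Bigr)\sim\frac{\lambda A_0}Ke^{-\alpha y},\qquad \frac p2\mathrm{pr}_k\Bigl(z<a_n+\frac y\nu\Bigr)\sim\frac{\lambda A_1}Ke^{\beta y}, \tag{A.3}$$
$$\mathrm{pr}_0\Bigl(|z|\ge b_n+\frac y\nu\Bigr)=O(p^{-1}e^{-\beta y}),\qquad \mathrm{pr}_k\Bigl(z<b_n+\frac y\nu\Bigr)=O(p^{-2}e^{\alpha y}). \tag{A.4}$$
*The second relation in (A.3) also holds with $|z|$ in place of $z$.*

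*Proof.* For $u=O(\log\nu)$, Taylor expansion gives
$$\{\cosh(a+u/\nu)\}^{-\nu}\sim e^{-2C\nu-\alpha u},\qquad \{\cosh(b-u/\nu)\}^{-\nu}\sim e^{-C\nu+\beta u}.$$
By Laplace's method, each one-sided tail of (A.1) is asymptotic to the density at its endpoint divided by $\nu\alpha$ or $\nu\beta$, according as the deviation is near $a$ or $b$. Since $\cosh\zeta=(1+\alpha\beta)\cosh a\cosh b$, we obtain
$$\mathrm{pr}_0\Bigl(|z|\ge a+\frac u\nu\Bigr)\sim\frac{2A_0e^{-2C\nu-\alpha u}}{(2\pi\nu)^{1/2}},\qquad \mathrm{pr}_k\Bigl(z<a+\frac u\nu\Bigr)\sim\frac{2A_1e^{-C\nu+\beta u}}{(2\pi\nu)^{1/2}}.$$
Taking $u=\nu(a_n-a)+y$ gives (A.3). The events in (A.4) involve the same two deviations, with $-y$ in place of $y$, and the prefactors change only by constants. Finally, $\mathrm{pr}_k(z<0)=o(p^{-2})$ by (A.2). ∎

By symmetry and stochastic monotonicity, the lower tails under $\mathrm{pr}_k$ bound those of $\varepsilon_{ij}z_{ij}$ for every edge.

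**Lemma 2.** *Take $N$ independent uniform unit vectors. Let $J$ count the pairs whose inner product lies in a given set, and let $w$ be the probability of this for one pair. Then*
$$|\mathrm{pr}(J=0)-e^{-EJ}|\le2N^3w^2,\qquad \mathrm{pr}(J=0)\le1/EJ.$$

*Proof.* By rotation invariance the indicators are pairwise independent, so Chebyshev's inequality gives the second bound. For the first, apply Theorem 1 of Arratia et al. (1989), taking as neighbours the pairs that share a vertex. In their notation, $b_1,b_2\le N^3w^2$ and $b_3=0$. ∎

Define the *oracle run* to be Step 1 with the same marks, but with the true signs $\varepsilon_{ij}$ as labels. It is independent of the data. Let $\mathcal M$ be the set of all pairs at which its prediction differs from $\varepsilon_{ij}$.

**Lemma 3.** *Under Condition 1, the oracle run makes at most $64p/k^2$ updates, and $E|\mathcal M|\le64e^hp/k^2$.*

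*Proof.* For positive definite $W$, put
$$\Phi(W)=\operatorname{tr}\{W^{-1}(\Gamma+I)\}+\log\det W.$$
Then $\Phi(I)=2p$. Also $\Phi(W)\ge p$, because $\Gamma$ is positive definite and $1/x+\log x\ge1$.

Suppose that, before an update, $W$ is positive definite with diagonal entries at most 2. The possibly nonzero eigenvalues of $W^{1/2}(e_ie_j^T+e_je_i^T)W^{1/2}$ are $W_{ij}\pm(W_{ii}W_{jj})^{1/2}$. Their squares sum to at most 16, so the first part of the update preserves positive definiteness.

Let $s=\operatorname{sgn}(g_{ij}-\varepsilon_{ij})$. The gap assumption gives $s(W_{ij}-\rho_{ij})\ge k/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the first part changes $\Phi$ by at most
$$-2s(k/32)(W_{ij}-\rho_{ij})+16(k/32)^2\le-k^2/64.$$

Each diagonal correction makes $W_{ll}=2$ and decreases $W$ in the positive semidefinite order. It changes $\Phi$ by $1-1/x-\log x\le0$, where $x$ is the previous value of $W_{ll}/2$. Thus the diagonal bound is restored, and the first claim follows.

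The prediction at a pair is independent of that pair's mark. Hence the expected number of updates is $e^{-h}E|\mathcal M|$, which proves the second claim. ∎

The following change of measure will be used twice. Let $Y_1,\ldots,Y_\nu$ be independent standard normal vectors with joint law $P$, and let $T=\nu^{-1}\sum_lY_lY_l^T$. Consider two variables $u^TY$ and $u'^TY$, where $u,u'$ are unit vectors with $u^Tu'=\rho\in(0,1)$. Define the orthonormal vectors
$$v_\pm=(u\pm u')/\{2(1\pm\rho)\}^{1/2},$$
and put $T_\pm=v_\pm^TTv_\pm$. For $y>0$ and $\tau=\tanh y$, let $Q_y$ be the law under which the $Y_l$ are independent centred normal vectors with covariance $I-\tau(v_+v_+^T-v_-v_-^T)$. Then
$$\frac{dP}{dQ_y}=(\cosh y)^{-\nu}\exp\Bigl\{\frac{\nu\tau}2\Bigl(\frac{T_+}{1-\tau}-\frac{T_-}{1+\tau}\Bigr)\Bigr\}. \tag{A.5}$$

The next proposition does not follow from a union bound, since the expected number of violating edges can diverge. Its proof uses the fact that a graph with order $p^2$ edges forces common factors, whose sample covariance is accurate.

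**Proposition 1.** *Under Conditions 1 and 2, with high probability every edge satisfies $|z_{ij}|\ge b_n+h^2/\nu$.*

*Proof.* Put $t=b_n+h^2/\nu$ and $d=\lfloor\nu^{1/4}\rfloor$. Represent the standardized variables as $u_i^TY$, with $u_i^Tu_j=\rho_{ij}$. Let $\Pi$ be the projection onto $d$ leading eigenvectors of $\sum_iu_iu_i^T$. This matrix has trace $p$, so its remaining eigenvalues are at most $p/d$. Therefore
$$\sum_{i,j}\{u_i^T(I-\Pi)u_j\}^2\le p^2/d.$$
At most $16p^2/(k^2d)$ edges have $|u_i^T(I-\Pi)u_j|>k/4$. By (A.4), the probability that one of them has $|z_{ij}|<t$ is $O(e^{\alpha h^2}/d)=o(1)$.

Let $\mathcal E=\{\|\Pi T\Pi-\Pi\|_F\le\nu^{-1/8}\}$, where $\|\cdot\|_F$ is the Frobenius norm. Since $E\|\Pi T\Pi-\Pi\|_F^2=d(d+1)/\nu$, this event has high probability.

Take any other edge. After a change of sign, $\rho=\rho_{ij}\ge k$ and $u_i^T\Pi u_j\ge\rho-k/4$. Form $v_\pm$ from $u_i,u_j$, and put $y=\zeta-t$, so that $y\to a$. If $z_{ij}<t$, then
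$$u_i^TTu_j\le\tfrac12(u_i^TTu_i+u_j^TTu_j)\tanh t.$$
This rearranges to $T_-\ge e^{2(\zeta_{ij}-t)}T_+$, and hence $T_-\ge e^{2y}T_+$. As $e^{2y}=(1+\tau)/(1-\tau)$, (A.5) gives
$$\mathrm{pr}(z_{ij}<t,\ \mathcal E)\le(\cosh y)^{-\nu}Q_y(\mathcal E). \tag{A.6}$$

To bound $Q_y(\mathcal E)$, let $f_\pm=\Pi(v_+\pm v_-)/\sqrt2$, so that $\|f_\pm\|\le1$. The matrix
$$\Pi(v_+v_+^T-v_-v_-^T)\Pi=f_+f_-^T+f_-f_+^T$$
has operator norm $L=\|f_+\|\|f_-\|+|f_+^Tf_-|$. Using $\|f_+\|^2+\|f_-\|^2\le1+\|f_+\|\|f_-\|$, we find
$$\rho-\frac k4\le u_i^T\Pi u_j=\frac\rho2(\|f_+\|^2+\|f_-\|^2)+f_+^Tf_-\le\frac\rho2+L.$$
Thus $L\ge k/4$.

Consequently, for some unit vector $v$ in the range of $\Pi$, the variance of $v^TY$ under $Q_y$ differs from 1 by at least $\tau k/4$. On $\mathcal E$, however, $|v^TTv-1|\le\nu^{-1/8}$. The chi-squared tail bound gives $Q_y(\mathcal E)\le e^{-c\nu}$ for large $\nu$, with $c=c(k)>0$. Since $p^2(\cosh y)^{-\nu}=e^{o(\nu)}$, summing (A.6) over the edges completes the proof. ∎

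**Proof of Theorem 1.** First assume Condition 2. Theorem 3, proved independently below, gives $P^*\ge e^{-\lambda}-o(1)$. We prove the reverse inequality using only matrices whose graph is a matching with correlations $\pm k$.

This family is dominated. It is invariant under invertible affine transformations of the individual variables, and these form an amenable group. By the Hunt–Stein theorem, in an invariant problem of this kind with finitely many decisions, the minimax value is unchanged by restriction to invariant randomized rules (Kiefer, 1957; see also Lehmann and Romano, 2005, Section 8.5). Such rules depend only on the lines spanned by $\xi_1,\ldots,\xi_p$.

Under a matching $G$, these lines have density $\prod_{(i,j)\in G}\ell(|z_{ij}|)$ with respect to the uniform law. Here $\ell$ is the likelihood ratio of $|z|$ under $\rho=k$ against $\rho=0$. By Fisher's series for the density of $r$ (Anderson, 2003, Section 4.2), $\ell$ is a power series in $r^2$ with positive coefficients, so it is increasing.

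Let $y^*$ minimize $\psi(x^*,\cdot)$ over the real line. For fixed $y$, (A.1) and the first-order condition for $y^*$ give
$$\ell\Bigl(a_n+\frac y\nu\Bigr)\sim p\,\frac{\beta A_1}{\alpha A_0}e^{(\alpha+\beta)y}=\frac{p\,x^{*2}}{1-x^*}e^{(\alpha+\beta)(y-y^*)}. \tag{A.7}$$

Choose $s$ uniformly from the integers within $p^{1/2}$ of $(1-x^*)p/2$. Then choose $G$ uniformly from the $m_s$ matchings with $s$ edges. Uniformly over this range,
$$\frac{m_{s+1}}{m_s}=\frac1{s+1}\binom{p-2s}2\sim\frac{p\,x^{*2}}{1-x^*}. \tag{A.8}$$
The Bayes rule maximizes $m_{|G|}^{-1}\prod_G\ell(|z_{ij}|)$. With probability $1-o(1)$, $s$ is not an endpoint of its range. In that case the Bayes rule can be correct only if neither deleting nor adding one edge increases this quantity.

Fix $\eta>0$. By (A.7), (A.8) and monotonicity of $\ell$, for large $p$ this requires both of the following events:

- every edge has $|z_{ij}|\ge a_n+(y^*-\eta)/\nu$;
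- every pair of unmatched vertices has $|z_{ij}|<a_n+(y^*+\eta)/\nu$.

Given $G$, the edges are independent of one another and of the unmatched vertices. By (A.3) and Lemma 2, both events occur with probability at most
$$\exp\{-e^{-\eta}\lambda\psi(x^*,y^*)\}+o(1)=\exp(-e^{-\eta}\lambda)+o(1).$$
Letting $\eta\downarrow0$ proves both assertions under Condition 2.

For fixed $p$, the minimax probability is nondecreasing in $n$. Moreover, $\lambda$ decreases to zero in $n$ with bounded ratios between consecutive values, and its value at $n=3$ diverges with $p$. Convergence on every compact range of $\lambda$ therefore gives convergence uniformly in $n\ge3$. ∎

**Proof of Theorem 2.** Put $C'=C/\{1+\eta(k)\}$, so that $p\ge e^{C'\nu}$. Let half of the variables be isolated in $G$. By (A.1) and Lemma 2, for every fixed $t>0$ with $\log\cosh t<2C'$, with high probability some null pair has $|z_{ij}|>t$. It suffices to produce an edge with $|z_{ij}|<t$.

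Choose $c\in(0,C)$ such that $\mathrm{pr}_0(r\le-\beta/5)\le e^{-c\nu}$ for large $\nu$. Fix $y\in(b,a)$ with $\log\cosh y<C+c/4$, and then fix $t\in(\zeta-y,a)$. Take $\eta(k)$ so small that $\log\cosh t<2C'$ and $C'>C-c/4$.

Divide the other half of the variables into independent blocks of size $m=\lfloor e^{c\nu/2}\rfloor=o(p)$, leaving any remainder isolated. Within a block, let the variables be $k^{1/2}V+(1-k)^{1/2}V_i$, where $V,V_1,\ldots,V_m$ are independent standard normal. Let $B_{ij}$ be the event that $|z_{ij}|<t$ and the sample correlation of $V_i,V_j$ is at most $-\beta/5$.

Apply (A.5) with $Y=(V,V_i,V_j)^T$. Under $Q_y$ we have, in probability,
$$z_{ij}\to\zeta-y\in(0,t),\qquad \nu^{-1}\log(dP/dQ_y)\to-\log\cosh y.$$
Under $Q_y$ the variables $V_i,V_j$ have covariance at most $-\tau/2$ and variances at most 2, so their correlation is at most $-\beta/4$. Hence $Q_y(B_{ij})\to1$, and
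$$\mathrm{pr}(B_{ij})\ge e^{-o(\nu)}(\cosh y)^{-\nu}.$$

Any other pair in the block involves a new $V_l$, so $\mathrm{pr}(B_{i'j'}\mid B_{ij})\le e^{-c\nu}$. The number $J$ of these events occurring in a block therefore satisfies $EJ^2\le2EJ$, and so $\mathrm{pr}(J>0)\ge EJ/2$. The sum of these probabilities over the independent blocks is at least a constant times $pm\,\mathrm{pr}(B_{ij})$. This diverges because $C'+c/2>\log\cosh y$, which proves the first assertion.

For the second assertion, use a single block of size $\lfloor p/2\rfloor$. If $c_i$ is the sample correlation of variable $i$ with $V$, then
$$r_{ij}=c_ic_j+\{(1-c_i^2)(1-c_j^2)\}^{1/2}w_{ij}.$$
The $w_{ij}$ are inner products of independent uniform unit vectors in $\mathbb R^{\nu-1}$, independent of the $c_i$. With high probability, at least half of the $c_i$ are within $\nu^{-1/4}$ of $k^{1/2}$.

Let $w_0=k/(2-k)$, so that $k-(1-k)w_0=w_0$, and suppose $C'>-\frac14\log(1-w_0^2)$. By (A.1) and Lemma 2, some pair of these indices has $-w_{ij}$ in a fixed short interval slightly above $w_0$, with high probability. That edge has $0<r_{ij}<w_0$, while some null pair has $|r_{ij}|>w_0$. The assertion follows because $-\frac14\log(1-w_0^2)\sim k^2/16$ and $C\sim k^2/(2+\sqrt2)^2$ as $k\to0$. ∎

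**Proof of Theorem 3.** Put $q=\lceil e^{h^2}\rceil=\nu^{o(1)}$. Since $\zeta>a$, (A.2) shows that with high probability
$$\max_{i<j}|z_{ij}-\zeta_{ij}|\le\zeta. \tag{A.9}$$
On this event, $|z_{il}|\ge\kappa$ implies $\rho_{il}^2>1-k^2$, by (3). If also $\rho_{lj}=0$, Bessel's inequality gives $\rho_{ij}^2\le1-\rho_{il}^2<k^2$, so $\rho_{ij}=0$. Thus the members of a tight set are *twins*: they are adjacent in $G$ and have the same other neighbours.

*Step 1 agrees with the oracle run.* Compute the label of each marked pair using the oracle prediction to select the threshold. By Lemma 1, the expected number of wrong labels outside $\mathcal M$ is $O(e^{-h}e^{\alpha h})=o(1)$. There are $O(p)$ marked pairs in $\mathcal M$, and they are independent of the data. The expected number of wrong labels among them is therefore $O(e^{-\beta h})=o(1)$. If no label is wrong, induction along the order of the pairs shows that the two runs coincide. We may use the oracle predictions from now on.

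*Step 2 makes no errors.* Proposition 1 covers the edges with $g_{ij}\ne0$. By (A.3), the expected number of accepted null pairs with $g_{ij}=0$ is $O(e^{-\alpha h^2})$. Every other possible error is at a pair in $\mathcal M$. By Lemmas 1 and 3, the expected number of these is $O(e^{h-\beta h^2})=o(1)$. The same lemmas give
$$E|U|=O(e^{\alpha h^2}+e^{h+\beta h^2})=o(q).$$
Hence, with high probability,
$$H\subseteq G\subseteq H\cup U,\qquad |U|\le q. \tag{A.10}$$
The deterministic deductions below are made on (A.9) and (A.10). The probability bounds are not conditioned on these events.

*Rule (a) makes no errors.* Call $l\notin\{i,j\}$ a *witness* for $(i,j)$ if it is adjacent in $G$ to exactly one of $i,j$. By (A.10), the vertex selected in rule (a) is among the $q+1$ smallest witnesses, and this list is deterministic.

If, say, $\rho_{jl}=0$ and $|\rho_{il}|\ge k$, then
$$\rho_{ij\cdot l}=\rho_{ij}(1-\rho_{il}^2)^{-1/2}.$$
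This is zero for a null pair. For an edge, its absolute value is at least $\tanh(\zeta+2\gamma)$, by (3). Every edge in $U$ belongs to $\mathcal M$. By (A.2), rule (a) therefore errs with probability at most
$$(q+1)e^{o(\nu)}\bigl[p^2\{\cosh(a+\gamma)\}^{-\nu}+E|\mathcal M|\{\cosh(b+\gamma)\}^{-\nu}\bigr]=o(1).$$

*Rule (c) makes no errors.* We show that every null pair in $U$ falls under rule (a) or (b). Call a null pair *high* if $|z_{ij}|\ge a_n-h^2/\nu$, and an edge *low* if $|z_{ij}|<a_n+h^2/\nu$. These events have probabilities $O(q/p^2)$ and $O(q/p)$, respectively. Every null pair in $U$ is high, and every edge in $U$ is low.

Among the ordered null pairs with at most $q$ witnesses, let $\mathcal N_1$ contain those with a common neighbour and $\mathcal N_0$ the rest. Write $N[i]$ for the set consisting of $i$ and its neighbours in $G$. The following four statements hold with high probability.

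1. *No pair in $\mathcal N_1$ is high.* Fix $i$, and let $J=\{j:(i,j)\in\mathcal N_1\}$. Take the $q+1$ smallest neighbours of $i$, or all of them if there are fewer. Each $j\in J$ is adjacent to one of these. A neighbour of $j$ in $J$ is a witness for $(i,j)$, so the graph induced on $J$ has degrees at most $q$ and can be coloured with $q+1$ colours. By Bessel's inequality, a vertex has at most $k^{-2}$ mutually nonadjacent neighbours. Hence $|J|\le(q+1)^2k^{-2}$. The union bound is $O(q^3/p)$.

2. *If $(i,j)\in\mathcal N_0$ is high, then no edge at $i$ is low.* Every neighbour of $i$ is a witness, so $|N[i]|\le q+1$. Also $\xi_j$ is uniform and independent of $\{\xi_l:l\in N[i]\}$. Thus $r_{ij}$ is independent of $r_{il}$ for each neighbour $l$ of $i$. The union bound is $O(p^2q\cdot qp^{-2}\cdot qp^{-1})=o(1)$.

3. *If $(i,j)\in\mathcal N_0$ and $(l,j),(l',j)$ are both high for distinct $l,l'\in N[i]$, then $|z_{ll'}|\ge\kappa$.* Otherwise, $\xi_j$ has absolute inner product at least
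$$\{\alpha-o(1)\}\{2/(1+\tanh\kappa)\}^{1/2}$$
with one of the unit vectors proportional to $\xi_l\pm\xi_{l'}$. This exceeds $\alpha$ by a constant. Conditioning on $\xi_l,\xi_{l'}$ and using (A.2) bounds the probability by $p^{-2}e^{-c\nu}$ for some $c>0$. There are at most $p^2(q+1)^2$ choices.

4. *No component of $G$ with at most $q+1$ vertices is joined by high pairs to two different other components.* There are at most $p^3(q+1)$ choices of the two pairs, and their sample correlations are independent. The union bound is $O(q^3/p)$.

Now let $(i,j)\in U$ be a null pair to which rule (a) does not apply. Each witness $l$ has $(i,l)\in U$ or $(j,l)\in U$, so there are at most $q$ witnesses. By statement 1, $(i,j)\in\mathcal N_0$. By statement 2, no edge at $i$ is in $U$. It follows that $(l,j)\in U$ for all $l\in N[i]$.

By statement 3, $N[i]$ is tight. Its members are therefore twins, and it is a component of both $G$ and $H$. The same holds for $N[j]$. By statement 4, no pair in $U$ leaves $N[i]\cup N[j]$. Thus rule (b) applies, as claimed.

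*The errors of rule (b).* When this rule applies, each of $D,D'$ consists of twins, and no edge of $G$ leaves $D\cup D'$. So either $D,D'$ are two tight components of $G$, or $D\cup D'$ is one component and is a clique.

Let $\mathcal T$ be the set of smallest vertices of the tight components of $G$. A false acceptance requires $|z_{uv}|\ge\hat t$ for two distinct members $u,v$ of $\mathcal T$.

To describe false rejections, consider each component of $G$ that is a clique. Let $u$ be its smallest vertex, and let $v$ be its smallest other vertex with $|\zeta_{uv}|\le2\zeta$, if one exists. Let $\mathcal S$ be the deterministic set of the edges $(u,v)$ so obtained.

Suppose rule (b) falsely rejects, with $u=\min D<v=\min D'$. Since $|z_{uv}|<\hat t<\zeta$ for large $p$, (A.9) gives $|\zeta_{uv}|\le2\zeta$. On the other hand, $|\zeta_{ul}|\ge\kappa-\zeta>2\zeta$ for $l\in D\setminus\{u\}$. Hence $(u,v)\in\mathcal S$.

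Put $x=E|\mathcal T|/p$. The components of $G$ are independent, so $\operatorname{var}|\mathcal T|\le p$. By (A.10), $|\hat xp-|\mathcal T||\le2q$. Thus both $|\mathcal T|/p-x$ and $\hat x-x$ tend to zero in probability. On (A.9), a component containing an edge of $\mathcal S$ is not tight, so $2|\mathcal S|+|\mathcal T|\le p$. Consequently
$$|\mathcal S|\le\{1-x+o(1)\}p/2. \tag{A.11}$$

Fix $\eta>0$ and put $t_\pm=a_n+\{y(x)\pm\eta\}/\nu$. By uniform continuity of $y(\cdot)$, we have $t_-\le\hat t\le t_+$ with high probability. Rule (b) then makes no errors on $\mathcal E_0\cap\mathcal E_1$, where
$$\mathcal E_0=\{|z_{uv}|<t_-\text{ for all distinct }u,v\in\mathcal T\},\qquad \mathcal E_1=\{|z_{uv}|\ge t_+\text{ for all }(u,v)\in\mathcal S\}.$$
The edges of $\mathcal S$ lie in different components and are therefore independent. By (A.3) and (A.11),
$$\mathrm{pr}(\mathcal E_1)\ge\exp\bigl[-\lambda K^{-1}(1-x)A_1e^{\beta\{y(x)+\eta\}}\bigr]-o(1).$$

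Let $\mathcal F$ be the $\sigma$-field generated by the sample correlations within components of $G$. Both $\mathcal T$ and $\mathcal E_1$ are $\mathcal F$-measurable. Rotating the data of each component separately in $\mathbb R^\nu$ preserves their joint law and these sample correlations. Given $\mathcal F$, the vectors $\xi_u$, $u\in\mathcal T$, are therefore independent and uniform. Lemma 2 and (A.3) give
$$\mathrm{pr}(\mathcal E_0\mid\mathcal F)=\exp\bigl[-\lambda K^{-1}x^2A_0e^{-\alpha\{y(x)-\eta\}}\bigr]+o_{\mathrm{pr}}(1).$$
Combining the last two displays with $\psi\{x,y(x)\}\le1$, we obtain
$$\mathrm{pr}(\tilde G=G)\ge\exp(-e^\eta\lambda)-o(1).$$
All the bounds are uniform over Condition 1. Letting $\eta\downarrow0$ completes the proof. ∎

## References

Anderson, T.W., 2003. An Introduction to Multivariate Statistical Analysis, 3rd ed. Wiley, New York.

Arratia, R., Goldstein, L., Gordon, L., 1989. Two moments suffice for Poisson approximations: the Chen–Stein method. Annals of Probability 17, 9–25.

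Bickel, P.J., Levina, E., 2008. Covariance regularization by thresholding. Annals of Statistics 36, 2577–2604.

Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B., 2018. Variable selection with Hamming loss. Annals of Statistics 46, 1837–1875.

Cai, T., Jiang, T., 2012. Phase transition in limiting distributions of coherence of high-dimensional random matrices. Journal of Multivariate Analysis 107, 24–39.

Cai, T., Liu, W., 2011. Adaptive thresholding for sparse covariance matrix estimation. Journal of the American Statistical Association 106, 672–684.

Chaudhuri, S., Drton, M., Richardson, T.S., 2007. Estimation of a covariance matrix with zeros. Biometrika 94, 199–216.

Christiano, P., 2014. Online local learning via semidefinite programming. Proceedings of the 46th ACM Symposium on Theory of Computing.

Dai, O.E., Cullina, D., Kiyavash, N., 2019. Database alignment with Gaussian features. Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics.

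Davis, J.V., Kulis, B., Jain, P., Sra, S., Dhillon, I.S., 2007. Information-theoretic metric learning. Proceedings of the 24th International Conference on Machine Learning.

El Karoui, N., 2008. Operator norm consistent estimation of large-dimensional sparse covariance matrices. Annals of Statistics 36, 2717–2756.

Gao, Z., Stoev, S., 2020. Fundamental limits of exact support recovery in high dimensions. Bernoulli 26, 2605–2638.

Helmbold, D., Panizza, S., 1997. Some label efficient learning results. Proceedings of the 10th Annual Conference on Computational Learning Theory.

Herbster, M., Pasteris, S., Pontil, M., 2016. Mistake bounds for binary matrix completion. Advances in Neural Information Processing Systems 29.

Hero, A., Rajaratnam, B., 2011. Large-scale correlation screening. Journal of the American Statistical Association 106, 1540–1552.

Hotelling, H., 1953. New light on the correlation coefficient and its transforms. Journal of the Royal Statistical Society, Series B 15, 193–232.

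Jiang, B., 2013. Covariance selection by thresholding the sample correlation matrix. Statistics and Probability Letters 83, 2492–2498.

Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. Annals of Mathematical Statistics 28, 573–601.

Lehmann, E.L., Romano, J.P., 2005. Testing Statistical Hypotheses, 3rd ed. Springer, New York.

Rothman, A.J., Levina, E., Zhu, J., 2009. Generalized thresholding of large covariance matrices. Journal of the American Statistical Association 104, 177–186.

Zhang, W., Gao, Z., 2026. Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
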